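# Between log n and log log n: A Plug-In Formula for the Regret of Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a bandit whose arms are ranked by a risk functional $\rho$, an asymptotically optimal policy pulls a suboptimal arm $\log n/\mathcal K_{\inf}^\rho+o(\log n)$ times. For the mean, the remainder is known to be $O(\log\log n)$. We show that for risk functionals it can be a power of $\log n$, and we identify it: one replaces $\mathcal K_{\inf}^\rho$ by the *expectation of its plug-in estimate*. No uniformly efficient policy beats this formula, and the Thompson sampling algorithms $\rho$-MTS and $\rho$-NPTS attain it. The error is $O(\log\log n)$ for Hölder functionals on finite alphabets, under a mild regularity condition, and for CVaR and related functionals with arbitrary bounded rewards. For one continuous and dominant functional, the optimal regret contains a $(\log n)^{1/3}$ term on an open set of smooth instances. Its constant is given by the expected maximum of Brownian motion minus a parabola. Every exponent in $(0,1/2]$ occurs.

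## 1 Introduction

A learner faces $K$ unknown distributions $\nu_1,\dots,\nu_K$ and draws a sample from one of them in each of $n$ rounds. In the risk-averse problem of Chang and Tan (2022), the best arm is the one that maximises a risk functional $\rho$. Write $r$ for its value. Their Thompson sampling algorithm pulls a suboptimal arm $k$ about $\log n/\mathcal K^\rho_{\inf}(\nu_k,r)$ times, where $\mathcal K^\rho_{\inf}(\nu_k,r)$ is the divergence from $\nu_k$ to the set of alternatives $\{\rho\ge r\}$.

This constant is computed from a single closest alternative $\mu_*$, and their notion of dominance is built around the same point. The learner, however, must rule out whichever alternative fits the *data* best. We ask what this difference costs.

For the mean, the alternatives form a convex set and the cost is negligible. Criteria such as lower-tail CVaR and mean-variance are convex functions of the distribution, so their alternatives form the *complement* of a convex set. The best-fitting alternative can then move a long way with the noise. We show that the optimal number of pulls is

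$$\frac{\log n}{\mathbb E\,\mathcal K^\rho_{\inf}(\hat\nu_{k,m},r)},\qquad m=\Big\lceil\frac{\log n}{\mathcal K^\rho_{\inf}(\nu_k,r)}\Big\rceil,$$

up to a small remainder. Here $\hat\nu_{k,m}$ is the empirical distribution of $m$ independent samples from $\nu_k$.

### Related Work

Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved the first-order lower bound. Riou and Honda (2020) matched it with Dirichlet-based Thompson sampling for the mean, and Baudry et al. (2021) did so for CVaR. Chang and Tan (2022) treated continuous and dominant functionals on finite alphabets. Chang (2026) states first-order optimality of $\rho$-NPTS for continuous functionals and bounded densities. The remainder in these risk-averse results is $o(\log n)$.

Finer results exist for the mean. Garivier, Ménard and Stoltz (2019) proved a lower bound with remainder $O(\log\log n)$ for policies whose guarantees are uniform over instances, and we adopt a weaker form of their assumption. Honda and Takemura (2015) and Garivier et al. (2022) gave deterministic policies with remainders of that order. Deep and Agrawal (2026) proved a central limit theorem for the stopping time of the corresponding sequential test.

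The closest earlier work is in sequential analysis. Dragalin, Tartakovsky and Veeravalli (2000) found a square-root term in the expected sample size when finitely many simple hypotheses are tied; see also Liu and Song (2026). The square-root case of our formula has the same mechanism. The formula itself needs no assumption on the number or curvature of the closest alternatives, and it holds nonparametrically, where a power of $\log n$ appears without any tie. Our cube-root calculation follows the ideas of Chernoff (1964) and Kim and Pollard (1990).

### Contributions

- We prove that the plug-in formula is a lower bound for every uniformly efficient policy (Theorem 1).
- We prove that $\rho$-MTS and $\rho$-NPTS are uniformly efficient and attain the formula (Theorem 2). Dominance is not assumed.
- We evaluate the formula. It yields a $(\log n)^{1/3}$ term that survives perturbation of the instance, and every other exponent in $(0,1/2)$ (Theorem 3). For CVaR and mean-variance it can yield $\sqrt{\log n}$ (Proposition 2).

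### Preliminaries

Rewards lie in $[0,1]$. We write $D_\infty$ for the Kolmogorov–Smirnov distance, $\Delta^M$ for the simplex on $M+1$ letters, $\delta_{\{1\}}$ for the point mass at $1$, and $\mathrm{kl}$ for the Bernoulli divergence. For a model $\mathcal C$ of reward distributions, let

$$\mathcal K^\rho_{\inf}(\mu,r)=\inf\{\mathrm{KL}(\mu,\eta):\eta\in\mathcal C,\ \rho(\eta)\ge r\}.$$

Increasing affine changes of $\rho$ do not affect the problem, so the normalisations below lose nothing. Constants in $O(\cdot)$ may depend on the instance and the policy.

### Paper Outline

We first describe the functionals and the problem. We then state the lower bound, the algorithms and the matching upper bound, and evaluate the formula. All proofs are in the supplementary material.

## 2 Two Classes of Risk Functionals

**Definition 1 (Multinomial setting, M).** The model is $\Delta^M$, on a fixed finite alphabet, and $\rho:\Delta^M\to[0,1]$ is Hölder continuous. We set $h_n=\log\log n$.

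**Definition 2 (Nonparametric setting, N).** The model consists of all distributions on $[0,1]$, and

$$\rho(\mu)=\sup_{u\in\mathcal U}\int u\,d\mu$$

for a family $\mathcal U$ of nondecreasing functions $u:[0,1]\to[0,1]$. For each $\varepsilon>0$, some finite $\mathcal U_\varepsilon\subseteq\mathcal U$ satisfies $\rho(\mu)\le\max_{u\in\mathcal U_\varepsilon}\int u\,d\mu+\varepsilon$ for all $\mu$. Taking $\mathcal U_\varepsilon$ as small as possible, we set

$$h_n=\log\log n+\inf_{\varepsilon>0}\big(\varepsilon\log n+\log|\mathcal U_\varepsilon|\big).$$

The sequence $h_n$ will be our remainder, and it is always $o(\log n)$. In setting N, $\rho$ is $1$-Lipschitz for $D_\infty$, because $\int u\,d\mu=\int_0^1\mu(u>y)\,dy$.

### Examples

**Example 1.** Setting M covers the distorted risk functionals with Hölder distortion, mean-variance, and linear combinations of these.

**Example 2.** The following functionals belong to setting N. A grid in $\theta$ shows that $h_n=O(\log\log n)$.

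- Lower-tail CVaR, $\max_{\theta\in[0,1]}\mathbb E[\theta-(\theta-X)_+/\alpha]$.
- Mean-variance, $\gamma\mathbb EX-\mathrm{Var}X=\max_{\theta\in[0,1]}\mathbb E[\gamma X-(X-\theta)^2]$, for $\gamma\ge2$.
- The posted-price functional $\mathrm{PP}(\mu)=\max_{\theta\in[0,1]}\theta\,\mu([\theta,1])$. It is the best expected payoff from naming a target and being paid that target if the reward reaches it. Being Lipschitz and monotone, it is continuous and dominant in the sense of Chang and Tan.

**Example 3.** Let $\rho_g(\mu)=\int_0^1g(\mu((x,1]))\,dx$ with a convex Lipschitz distortion $g$. These are the spectral risk measures with bounded spectrum. By Fenchel duality, $\rho_g$ is generated by the utilities $u(x)=\int_0^x\varphi-\int_0^1g^*(\varphi)$, with $\varphi:[0,1]\to[0,\mathrm{Lip}\,g]$ nonincreasing. Uniformly bounded, uniformly Lipschitz concave functions have sup-norm entropy $O(\varepsilon^{-1/2})$ (Bronshtein 1976). Hence $h_n=O((\log n)^{1/3})$.

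## 3 Problem Formulation

Let $r=\max_j\rho(\nu_j)$ and $\Delta_k=r-\rho(\nu_k)$, and let $T_k(n)$ be the number of pulls of arm $k$ in $n$ rounds. The regret is $\sum_k\Delta_k\mathbb ET_k(n)$, so it suffices to study one suboptimal arm $k$. There may be several optimal arms. Put

$$I=\mathcal K^\rho_{\inf}(\nu_k,r),\qquad \bar I_m=\mathbb E\,\mathcal K^\rho_{\inf}(\hat\nu_{k,m},r),\qquad N_k(n)=\frac{\log n}{\bar I_{\lceil(\log n)/I\rceil}}.$$

Continuity of $\rho$ and Pinsker's inequality give $I>0$. We need the level $r$ to be one that can be exceeded.

**Definition 3 (Regular arm).** In setting N, arm $k$ is *regular* if $r<\rho(\delta_{\{1\}})$. In setting M, it is regular if $I<\infty$ and there are $\varepsilon_0,\beta>0$ with the following property. For all small $\delta$, every $q$ with $\mathrm{KL}(\nu_k,q)\le I+\varepsilon_0$ and $\rho(q)\ge r-\delta$ is within distance $\delta^\beta$ of some $q'$ with $\rho(q')\ge r+\delta$.

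**Proposition 1.** In setting M with $I<\infty$, arm $k$ is regular in each of these cases:

(a) $\rho$ is concave and $r<\max\rho$;

(b) $\rho$ is convex and $\nu_k$ has full support;

(c) $r$ lies outside a Lebesgue-null set that depends only on $\rho$.

## 4 Lower Bound

A bound this precise uses alternatives whose gaps shrink with $n$. It therefore needs a uniform version of consistency.

**Definition 4.** A policy is *uniformly efficient* if there are $C,a>0$ such that $\mathbb ET_j(n)\le C(\log n/\Delta_j)^a$ for every instance in the model, every suboptimal arm $j$ and every $n\ge3$.

**Theorem 1.** In either setting, every uniformly efficient policy satisfies, for every regular arm $k$,

$$\mathbb ET_k(n)\ge N_k(n)-O(h_n).$$

## 5 The $\rho$-MTS and $\rho$-NPTS Algorithms

We use the algorithms of Chang and Tan (2022) unchanged. An arm with rewards $X_1,\dots,X_s$ is assigned a law $\Pi_s$ on distributions.

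- For **$\rho$-MTS** (setting M), $\Pi_s$ is the posterior under the uniform prior on $\Delta^M$.
- For **$\rho$-NPTS** (setting N), $\Pi_s$ is the law of the distribution with weights proportional to $E_0,\dots,E_s$ at $X_0=1,X_1,\dots,X_s$. The $E_l$ are independent standard exponentials.

In each round, every arm draws a fresh distribution from its law, and its *index* is $\rho$ of that draw. An arm with the largest index is pulled. Our proofs allow any tie-breaking rule and an initial pull of each arm.

The analysis rests on a tail bound that is polynomial in the accuracy and uniform over the model.

**Lemma 1.** There are $C,a$, depending only on $\rho$ and the model, such that for every $\nu\in\mathcal C$, $s\ge0$ and $\delta\in(0,1]$,

$$\mathbb E\,\Pi_s\big(\rho\ge\rho(\nu)+\delta\big)+\mathbb E\,\frac{\Pi_s(\rho\le\rho(\nu)-\delta)}{\Pi_s(\rho>\rho(\nu)-\delta)}\le C\delta^{-a}e^{-s\delta^a/C}.$$

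The expectation is over $s$ independent rewards from $\nu$.

## 6 Regret Analysis

**Theorem 2.** The algorithms $\rho$-MTS in setting M and $\rho$-NPTS in setting N are uniformly efficient. For every regular arm $k$ they satisfy

$$\mathbb ET_k(n)=N_k(n)+O(h_n).$$

**Remark 1.** Suppose that all suboptimal arms are regular. In Examples 1 and 2, no uniformly efficient policy improves on the regret of Thompson sampling by more than $O(\log\log n)$. This holds even for a policy designed for the instance at hand. The margin in Baudry et al. (2021) and Chang and Tan (2022) was $o(\log n)$.

*Proof outline for Theorems 1 and 2.* We replace the alternatives by a finite set and follow the smallest log-likelihood ratio against its members. An efficient policy must keep pulling arm $k$ until this minimum reaches $\log n-O(h_n)$. Thompson sampling stops once it reaches $\log n+O(h_n)$. Both crossing times have mean $N_k(n)+O(h_n)$. ∎

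The next two lemmas make this precise. From now on write

$$b=\log n,\qquad h=h_n,\qquad m_0=\lceil b/I\rceil,\qquad \nu=\nu_k,\qquad\hat\nu_m=\hat\nu_{k,m}.$$

Let $X_1,X_2,\dots$ be the successive rewards of arm $k$. Put $\ell_\eta=\log(d\nu/d\eta)$, $L_m(\eta)=\sum_{l\le m}\ell_\eta(X_l)$ and $G_m=m\,\mathcal K^\rho_{\inf}(\hat\nu_m,r)$.

**Lemma 2.** Let arm $k$ be regular. There is a constant $A$ such that $G_m\le Am$ almost surely and, for all large $n$, there are $\delta\in[b^{-A},1]$ and a finite $\mathcal F\subset\mathcal C$ with the following properties.

(i) $\log|\mathcal F|\le Ah$ and $\min_{\eta\in\mathcal F}\mathrm{KL}(\nu,\eta)\le I+Ah/b$.

(ii) Each $\eta\in\mathcal F$ has $\rho(\eta)\ge r+\delta$, $\nu\ll\eta$, and $\ell_\eta\le A$ $\nu$-almost surely.

(iii) Let $\Lambda_m=\min_{\eta\in\mathcal F}L_m(\eta)$. With probability at least $1-b^{-4}$, for all $m\in[m_0/2,2m_0]$,

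$$|G_m-\Lambda_m|\le Ah\qquad\text{and}\qquad\Pi_m(\rho\ge r-\delta)\le e^{Ah-\Lambda_m}.$$

**Lemma 3.** Let $x=b+O(h)$. There is a random integer $\tau\in[m_0/2,2m_0]$, determined by $(X_l)$, such that $\mathbb E\tau=N_k(n)+O(h)$. With probability at least $1-b^{-4}$, $\tau$ is the first $m$ with $\Lambda_m\ge x$.

## 7 The Second-Order Term

By Theorems 1 and 2, an expansion of $N_k(n)$ describes both Thompson sampling and the best achievable performance, up to $O(h_n)$.

### The Cube-Root Law

Let $B$ be a two-sided standard Brownian motion. For $d>1$, put $\chi_d=\mathbb E\max_{v\in\mathbb R}(B(v)-|v|^d)$. The computation of Janson, Louchard and Martin-Löf (2010) gives $\chi_2\approx0.79$.

**Theorem 3.** Let $\rho=\mathrm{PP}$, and let $\nu_k$ have a continuous positive density $f$. Put $S(\theta)=\nu_k([\theta,1])$ and $\kappa(\theta)=\mathrm{kl}(S(\theta),r/\theta)$ for $\theta\in[r,1]$. Suppose that $\kappa$ has a unique minimiser $\theta_*\in(r,1)$, and that $\kappa(\theta)-\kappa(\theta_*)\sim c|\theta-\theta_*|^d$ as $\theta\to\theta_*$, with $c>0$ and $d>1$. Let $\lambda=\mathrm{logit}(r/\theta_*)-\mathrm{logit}\,S(\theta_*)$. Then $I=\kappa(\theta_*)$ and

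$$N_k(n)=\frac{\log n}{I}+\frac{V+o(1)}{I}\Big(\frac{\log n}{I}\Big)^{\frac{d-1}{2d-1}},\qquad V=\chi_d\Big(\frac{(\lambda^2f(\theta_*))^d}{c}\Big)^{\frac1{2d-1}}>0.$$

The case $d=2$, with exponent $1/3$, holds on a nonempty open set of pairs $(f,r)$, where densities carry the $C^1$ topology. This set includes the uniform density with $r$ slightly above $1/4$. Every other $d>1$ also occurs.

### Concavity and Ties

**Proposition 2.** Let arm $k$ be regular.

(a) In setting M with $\rho$ concave, $N_k(n)=\log n/I+O(1)$.

(b) In either setting, suppose that $\nu_k$ has finite support, with probability vector $p$ on that support. Let $\mathcal M$ be the set of closest alternatives, restricted to that support. Then

$$N_k(n)=\frac{\log n}{I}+\frac{W+o(1)}{I^{3/2}}\sqrt{\log n},\qquad W=\mathbb E\max_{q\in\mathcal M}\sum_i\xi_i\log q_i,$$

where $\xi\sim\mathcal N(0,\mathrm{diag}(p)-pp^\top)$. Moreover, $W>0$ if and only if $|\mathcal M|>1$.

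Part (a) covers the concave distortions, including the mean, proportional hazard and lookback. Part (b) applies to the two standard risk-averse criteria.

**Example 4 (Mean-variance).** Take Bernoulli arms and $0\le\gamma<1$. Let the optimal arm have mean $z\in(\frac{1-\gamma}2,1-\gamma)$, and put $z'=1-\gamma-z$. The alternatives have means in $[0,z']\cup[z,1]$. Exactly one $p\in(z',z)$ has $\mathrm{kl}(p,z)=\mathrm{kl}(p,z')$, and for it

$$W=\sqrt{\frac{p(1-p)}{2\pi}}\,\log\frac{z(1-z')}{z'(1-z)}.$$

For $\gamma=0$, $z=0.9$ and $p=1/2$, the first two terms are approximately $1.96\log n+2.40\sqrt{\log n}$.

**Example 5 (CVaR).** Take $\alpha=1/2$, $r=1/4$ and $p=(\frac12,\frac12-y,y)$ on $\{0,\frac12,1\}$. On this alphabet $\rho(q)=\max\{0,\frac12-q_0,q_2-q_0\}$, so the alternatives form two half-spaces. The divergence to the first is $\frac12\log\frac43$ for every $y$. The divergence to the second moves continuously from $\frac12\log\frac{32}9$ at $y=0$ to $\frac12\log\frac{16}{15}$ at $y=\frac12$. The two therefore agree at some $y\in(0,\frac12)$. The two projections differ, since only the first has equal likelihood ratios at $\frac12$ and $1$; see (2) below. Hence $W>0$.

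## 8 Conclusion

Beyond the leading term, the cost of learning a risk functional is the downward bias of the empirical $\mathcal K_{\inf}^\rho$. Every uniformly efficient policy pays it, and Thompson sampling pays at most $O(h_n)$ more. We have not treated nonparametric functionals outside Definition 2. We also do not know whether the remainder $(\log n)^{1/3}$ in Example 3 can be reduced.

# Supplementary Material

## A Proof of Proposition 1

Let $p=\nu_k$, and let $q$ satisfy $\mathrm{KL}(p,q)\le I+1$ and $\rho(q)\ge r-\delta$.

(a) Move $q$ a fraction $2\delta/(\max\rho-r)$ of the way to a maximiser of $\rho$. By concavity, the new value is at least $r+\delta$.

(b) The coordinates of $q$ are bounded away from zero, so $q'=q+t(q-p)$ lies in the simplex for $t=4\delta/\Delta_k$ and small $\delta$. Convexity gives $\rho(q')\ge\rho(q)+t(\rho(q)-\rho(p))\ge r+\delta$.

(c) Cover the simplex by $O(2^{jM})$ closed cells of diameter at most $2^{-j}$, and put $\delta_j=2^{-j(M+1)}$. The levels within $\delta_j$ of the maximum of $\rho$ on some cell have measure $O(2^{-j})$. By Borel–Cantelli, almost every $r$ avoids them for all large $j$.

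For such $r$ and $\delta\in(\delta_{j+1},\delta_j]$, the cell containing $q$ has maximum at least $r-\delta_j$. Its maximum therefore exceeds $r+\delta_j$. Its diameter is at most $2\delta^{1/(M+1)}$. ∎

## B Proof of the Tail Bound (Lemma 1)

**Setting M.** Let $p=\nu$, and let $\hat p$ be the empirical vector, with $\hat p=p$ if $s=0$. Put $R(q)=\prod_{l\le s}q(X_l)/p(X_l)$. We claim that for $w\in(0,1/2]$,

$$\mathbb E\,\frac{\Pi_s(\|q-p\|_\infty>2w)}{\Pi_s(\|q-p\|_\infty\le2w)}\le2\Big(\frac{s+1}w\Big)^Me^{-sw^3}.\tag{1}$$

Put $\bar q=(1-w)p+w\hat p$ and $\varepsilon=w/(s+1)$. The set $(1-\varepsilon)\bar q+\varepsilon\Delta^M$ has prior mass $\varepsilon^M$ and lies within $2w$ of $p$. On it, $R\ge(1-\varepsilon)^sR(\bar q)\ge R(\bar q)/2$.

The function $\log R$ is concave, vanishes at $p$ and is maximal at $\hat p$. So $R(\bar q)\ge R(q)^w$ for every $q$. The ratio in (1) is therefore at most

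$$2\varepsilon^{-M}\int_{\|q-p\|_\infty>2w}R(q)^{1-w}\,dq,$$

where $dq$ is the prior. The AM–GM inequality gives $p_i^wq_i^{1-w}\le2w\sqrt{p_iq_i}+(1-2w)q_i$. Hence, on the domain of integration,

$$\mathbb ER(q)^{1-w}=\Big(\sum_ip_i^wq_i^{1-w}\Big)^s\le\Big(1-w\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\Big)^s\le e^{-sw^3}.$$

This proves (1). Its right side is at most $Cw^{-4M}e^{-sw^3/2}$. By Hölder continuity we may take $w$ to be a constant times a power of $\delta$, so that $\|q-p\|_\infty\le2w$ implies $|\rho(q)-\rho(p)|<\delta$. Then (1) bounds both terms of the lemma.

**Setting N, first term.** Call $J$ an *upper interval* if it has the form $(\theta,1]$ or $[\theta,1]$. If $\rho(\eta)\ge\rho(\nu)+\delta$, then $\eta(J)\ge\nu(J)+2\delta/3$ for some upper interval $J$.

For $0\le i\le\lceil3/\delta\rceil$, let $J_i$ be the largest upper interval of $\nu$-mass at most $i\delta/3$. Taking the least $i$ with $J\subseteq J_i$ gives $\eta(J_i)\ge z_i:=\nu(J_i)+\delta/3$.

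This event requires $z_i\le1$ and $\sum_{l=0}^sE_l(\mathbb 1\{X_l\in J_i\}-z_i)\ge0$. Apply Chernoff's bound with parameter $t=\delta/12$, using $(1-x)^{-1}\le1+x+2x^2$ for $|x|\le1/2$. The probability is at most

$$2(1-t\delta/3+2t^2)^s\le2e^{-s\delta^2/72}.$$

Now sum over $i$.

**Setting N, second term.** We reduce to Bernoulli rewards, using the following theorem of Ball (1988); see Brazitikos et al. (2014, §2.5) for functions that are not even.

> If $\Phi:\mathbb R^2\to(0,\infty)$ is log-concave and integrable, then $x\mapsto\big(\int_0^\infty\Phi(tx)\,dt\big)^{-1}$, extended by $0$ at the origin, is convex.

Choose $u\in\mathcal U$ with $\int u\,d\nu>\rho(\nu)-\delta/2$. Let $V_l=u(1)-u(X_l)\in[0,1]$, $v=\mathbb EV_l$ and $c=v+\delta/2$. Then

$$\Pi_s(\rho>\rho(\nu)-\delta)\ge\pi(V_1,\dots,V_s):=\mathbb P_E\Big(\sum_{l=1}^sE_l(V_l-c)\le cE_0\Big).$$

We show that $1/\pi$ is convex in each $V_l$. Fix the other arguments, and let $F$ be the distribution function of $\sum_{i\ne l}E_i(V_i-c)-cE_0$. It is positive everywhere. It is log-concave because sums of independent log-concave variables are log-concave. Since $|V_l-c|\le2$,

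$$\pi=\int_0^\infty\Phi\big(t,t(V_l-c)\big)\,dt,\qquad\Phi(t,z)=e^{-\max(|t|,|z|/2)}F(-z),$$

and Ball's theorem applies.

By Jensen's inequality in one coordinate at a time, $\mathbb E[1/\pi]$ does not decrease when the $V_l$ are replaced by independent Bernoulli$(v)$ variables. If $j$ of these equal one, then

$$\pi=\mathbb P\big(\mathrm{Beta}(j,s-j+1)\le c\big)\ge\mathbb P\big(\mathrm{Beta}(j+1,s-j+1)\le c\big),$$

where $\mathrm{Beta}(0,\cdot)=0$. The last law is the posterior under the uniform prior. Thus (1), with $M=1$ and $w=\delta/4$, bounds $\mathbb E[1/\pi-1]$. ∎

## C Proof of Lemma 2

### Setting M

Here $h=\log b$. Let $p=\nu$, let $q_*$ be a closest alternative, and put $Q=\{q:\mathrm{KL}(p,q)\le I+\varepsilon_0\}$. On $Q$, the coordinates in the support of $p$ are bounded below by some $c_0>0$. In particular, $G_m\le m\,\mathrm{KL}(\hat\nu_m,q_*)\le m\log(1/c_0)$.

Take $\delta=b^{-1/\beta}$. Choose a $(1/b)$-net of $Q\cap\{\rho\ge r-\delta\}$ with $O(b^M)$ points, including $q_*$. By regularity, each point can be moved by at most $1/b$ into $\{\rho\ge r+\delta\}$. Let $\mathcal F$ be the set of moved points. The logarithm is Lipschitz on $[c_0/2,1]$, so (i) and (ii) hold.

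The method of types gives $\mathbb P(m\,\mathrm{KL}(\hat\nu_m,p)\ge z)\le(m+1)^{M+1}e^{-z}$. So, with probability at least $1-b^{-4}$, we have $m\,\mathrm{KL}(\hat\nu_m,p)=O(\log b)$ for all $m\in[m_0/2,2m_0]$. Work on this event.

By Pinsker's inequality, the cross-entropies satisfy

$$-\sum_i\hat\nu_m(i)\log q_i=(1+o(1))\Big(-\sum_ip_i\log q_i\Big)$$

uniformly in $q$. Hence $L_m(q)>L_m(q_*)$ for every $q\notin Q$. Near $Q$, the function $L_m$ is $O(b)$-Lipschitz. It follows that

$$\Lambda_m-O(1)\le\inf_{\rho(q)\ge r-\delta}L_m(q)\le\inf_{\rho(q)\ge r}L_m(q)\le\Lambda_m.$$

The identity $G_m=m\,\mathrm{KL}(\hat\nu_m,p)+\inf_{\rho(q)\ge r}L_m(q)$ gives the first part of (iii).

The posterior density is proportional to $e^{-L_m}$. Integrating over $\frac m{m+1}p+\frac1{m+1}\Delta^M$ shows that its normalising constant is at least $e^{-1}(m+1)^{-M}$. This gives the second part.

### Setting N

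**Step 1: one utility.** Put $D_u(\mu,z)=\inf\{\mathrm{KL}(\mu,\eta):\int u\,d\eta\ge z\}$, and suppose that $\int u\,d\mu<z$. If $u(1)\le z$, then $D_u(\mu,z)=\infty$. Otherwise let $Y=(u(1)-u)/(u(1)-z)$. The duality of Honda and Takemura (2010) takes the form

$$D_u(\mu,z)=\max_{t\in[0,1]}\int\log(1-t+tY)\,d\mu.\tag{2}$$

We recall the proof because we need the minimiser. A feasible $\eta$ has $\int(1-t+tY)\,d\eta\le1$, so Jensen's inequality gives "$\ge$".

Conversely, let $t$ attain the maximum and put $Z=1-t+tY$. Since $\int Y\,d\mu>1$, we have $t>0$. The first-order condition gives

$$\int\frac YZ\,d\mu=1,\qquad\int\frac1Z\,d\mu\le1.\tag{3}$$

The second relation is an equality unless $t=1$, and in that case $\mu(\{1\})=0$. So the distribution $\eta=Z^{-1}\mu+(1-\int Z^{-1}d\mu)\,\delta_{\{1\}}$ has $\int u\,d\eta=z$ and $d\mu/d\eta=Z$ $\mu$-almost surely. This proves (2).

Next, whenever $\int u\,d\hat\nu_m<z$, we have the Dirichlet tail bound (compare Riou and Honda 2020)

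$$\Pi_m\Big(\eta:\int u\,d\eta\ge z\Big)\le e^{-mD_u(\hat\nu_m,z)}.\tag{4}$$

If $u(1)\le z$, the event is null. Otherwise it is $\{E_0\ge\sum_{l=1}^mE_l(Y(X_l)-1)\}$. We have $\mathbb P(E_0\ge y)\le e^{-ty}$ for all real $y$ and $t\in[0,1]$. So the event has probability at most $\prod_l(1-t+tY(X_l))^{-1}$, which gives (4).

**Step 2: changing the level.** By regularity, some $c_0\in(0,1)$ has $(1-c_0)\rho(\delta_{\{1\}})\ge r$. The alternative $c_0\mu+(1-c_0)\delta_{\{1\}}$ shows that $\mathcal K^\rho_{\inf}(\mu,r)\le\log(1/c_0)$ for every $\mu$. This bounds $G_m$.

Take $\delta=h/b$. Then $\delta\to0$, and the definition of $h$ gives $\log|\mathcal U_\delta|\le h$. Choose $c_1>0$ so small that

$$\frac{\Delta_k}2\log\Big(1+\frac1{2c_1}\Big)-\log2>\log\frac1{c_0}.$$

Let $\mathcal U'=\{u\in\mathcal U_\delta:u(1)\ge r+c_1\}$, and define

$$\Psi_-(\mu)=\min_{u\in\mathcal U_\delta}D_u(\mu,r-2\delta),\qquad\Psi_+(\mu)=\min_{u\in\mathcal U'}D_u(\mu,r+\delta).$$

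We claim that, uniformly over $\mu$ with $D_\infty(\mu,\nu)\le\Delta_k/4$,

$$\Psi_-(\mu)\le\mathcal K^\rho_{\inf}(\mu,r)\le\Psi_+(\mu)\le\Psi_-(\mu)+O(\delta).\tag{5}$$

The first two inequalities are inclusions of feasible sets. For the third, let $u$ attain $\Psi_-(\mu)$. This value is at most $\log(1/c_0)$, so $u(1)>r-2\delta$. Since $\rho(\mu)\le r-3\Delta_k/4$, the function $V=u(1)-u$ has $\int V\,d\mu\ge\Delta_k/2$ for large $n$.

Suppose that $u\notin\mathcal U'$. Then $Y\ge V/(2c_1)$ for large $n$, and concavity gives

$$\log\frac{1+Y}2\ge V\log\Big(1+\frac1{2c_1}\Big)-\log2.$$

Taking $t=1/2$ in (2) contradicts the choice of $c_1$. Hence $u\in\mathcal U'$. Raising the level from $r-2\delta$ to $r+\delta$ then multiplies $Y$ by $1+O(\delta)$, and (2) gives (5).

**Step 3: the finite set.** For $u\in\mathcal U'$, let $Y_u$, $Z_u$ and $\eta_u$ be given by Step 1 with $\mu=\nu$ and $z=r+\delta$. Let $\mathcal F=\{\eta_u:u\in\mathcal U'\}$. We have $Z_u\le1+2/c_1$ for large $n$, which gives (ii). Property (i) follows from (5) at $\mu=\nu$.

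For (iii) we use a grid argument, as in Cappé et al. (2013). For each $t\in[0,1]$, some multiple $t'$ of $1/(m+1)$ satisfies $t'\ge\frac m{m+1}t$ and $1-t'\ge\frac m{m+1}(1-t)$. Passing from $t$ to $t'$ loses at most a factor $e$ in the product below. By (3), each factor has mean at most one. Therefore

$$\mathbb E\max_{t\in[0,1]}\prod_{l\le m}\frac{1-t+tY_u(X_l)}{Z_u(X_l)}\le e(m+2).$$

The maximum is also at least one. Apply Markov's inequality, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, and a union bound over $u$ and $m$. With probability at least $1-b^{-4}$, for all $m\in[m_0/2,2m_0]$,

$$D_\infty(\hat\nu_m,\nu)\le\Delta_k/4\qquad\text{and}\qquad\Lambda_m\le m\Psi_+(\hat\nu_m)\le\Lambda_m+O(h).$$

Since $m\delta=O(h)$, (5) gives $|G_m-\Lambda_m|=O(h)$. Finally, (4) and (5) give

$$\Pi_m(\rho\ge r-\delta)\le|\mathcal U_\delta|\,e^{-m\Psi_-(\hat\nu_m)}\le e^{O(h)-\Lambda_m}.\qquad∎$$

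## D Proof of Lemma 3

**Step 1: localisation.** Write $I_\eta=\mathrm{KL}(\nu,\eta)\ge I$. Since $\ell_\eta\le A$ and $\mathbb Ee^{-\ell_\eta(X)}\le1$, the increments are uniformly sub-exponential. Put $y=C\sqrt{bh}$, so that $h=o(y)$ and $y=o(b)$. For large $C$, Bernstein's inequality and a union bound show that

$$\mathcal E=\{|L_m(\eta)-mI_\eta|\le y\text{ for all }\eta\in\mathcal F,\ m\le2m_0\}$$

has probability at least $1-b^{-4}$. On $\mathcal E$, Lemma 2(i) gives

$$mI-y\le\Lambda_m\le mI+2y\qquad(m\le2m_0).\tag{6}$$

Let $w=\lceil4y/I\rceil$ and $m_\pm=m_0\pm w$. Define the stopping time

$$\tau=\min\{m\ge m_-:\Lambda_m\ge x\}\wedge m_+.$$

On $\mathcal E$, (6) gives $\Lambda_m<x$ for $m\le m_-$, and $\Lambda_{m_+}\ge x$. So $\tau$ is the first crossing time, and $x\le\Lambda_\tau\le x+A$.

Put $\varepsilon=4y/m_-$. Let $\Lambda'_m$ be the minimum of $L_m(\eta)$ over those $\eta\in\mathcal F$ with $I_\eta\le I+\varepsilon$. On $\mathcal E$, (6) shows that $\Lambda'_m=\Lambda_m$ for $m\in[m_-,m_+]$.

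All these minima are bounded in absolute value by $\sum_{l\le2m_0}\max_{\eta\in\mathcal F}|\ell_\eta(X_l)|$, whose $L^2$ norm is $O(bh)$. Also $G_{m_0}=O(b)$. By Cauchy–Schwarz, events of probability $O(b^{-4})$ contribute $o(1)$ to the expectations of these variables. With Lemma 2(iii), we obtain

$$\mathbb E\Lambda'_\tau=b+O(h),\qquad\mathbb E\Lambda'_{m_0}=m_0\bar I_{m_0}+O(h).\tag{7}$$

Likewise, $\phi(m):=\mathbb E\Lambda'_m-mI=O(y)$ for $m\in[m_-,m_+]$.

**Step 2: an approximate Wald identity.** The process $U_m=\Lambda'_m-m(I+\varepsilon)$ is a minimum of supermartingales, so it is a supermartingale. By optional stopping, both $\mathbb EU_\tau$ and $\mathbb EU_{m_0}$ lie in $[\mathbb EU_{m_+},\mathbb EU_{m_-}]$. This interval has length

$$\phi(m_-)-\phi(m_+)+2w\varepsilon.$$

A sample mean is the average of its leave-one-out means, and a minimum of averages is at least the average of the minima. So $\phi(m)/m$ is nondecreasing. This gives

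$$\phi(m_-)-\phi(m_+)\le\frac{2w}{m_-}|\phi(m_-)|=O(y^2/b)=O(h).$$

Also $w\varepsilon=O(h)$. Hence $\mathbb EU_\tau=\mathbb EU_{m_0}+O(h)$. By (7) and $|\tau-m_0|\le w$,

$$I(\mathbb E\tau-m_0)=b-m_0\bar I_{m_0}+O(h).$$

Finally, $b-m_0\bar I_{m_0}=O(y)$ and $\bar I_{m_0}=I+O(y/b)$. Therefore

$$N_k(n)-m_0=\frac{b-m_0\bar I_{m_0}}{\bar I_{m_0}}=\frac{b-m_0\bar I_{m_0}}{I}+O(h).$$

Comparing the last two displays proves the lemma. ∎

## E Proof of the Lower Bound (Theorem 1)

Fix $\eta\in\mathcal F$, and let $\mathbb P_\eta$ refer to the instance in which $\nu_k$ is replaced by $\eta$. There every other arm has gap at least $\delta\ge b^{-A}$. Uniform efficiency and Markov's inequality give

$$\mathbb P_\eta(T_k(n)\le n/2)\le b^{A'}/n$$

for a constant $A'$ independent of $\eta$.

Take $x=b-(A+A'+1)h$. A change of measure gives

$$\mathbb P\big(T_k(n)\le n/2,\ L_{T_k(n)}(\eta)<x\big)\le e^xb^{A'}/n\le e^{-(A+1)h}.$$

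Summing over $\mathcal F$ yields $\mathbb P(T_k(n)\le n/2,\ \Lambda_{T_k(n)}<x)\le1/b$.

Let $\tau$ be given by Lemma 3. Since $\tau\le2m_0\le n/2$ for large $n$, we have $\mathbb P(T_k(n)<\tau)\le b^{-1}+b^{-4}$. Thus

$$\mathbb ET_k(n)\ge\mathbb E\tau-2m_0\,\mathbb P(T_k(n)<\tau)\ge N_k(n)-O(h).\qquad∎$$

## F Proof of the Upper Bound (Theorem 2)

Generate each arm's sequence of rewards in advance. Write $\Pi_{j,s}$ for the sampling law of arm $j$ after $s$ pulls. Forced initial rounds, if any, are excluded from the counts below.

We use the argument of Agrawal and Goyal (2013) in the form

$$\mathbb E\,\#\{t:T_j(t-1)=s,\text{ all indices at time }t\text{ are}\le z\}\le\mathbb E\,\frac{\Pi_{j,s}(\rho\le z)}{\Pi_{j,s}(\rho>z)}.\tag{8}$$

To see this, condition on the rewards. Consider the rounds in which $T_j(t-1)=s$ and all *other* indices are at most $z$. Arm $j$ is pulled as soon as its index exceeds $z$ in such a round. So the count is at most the number of failures before the first success in independent trials.

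**Step 1: uniform efficiency.** Let $k$ be any suboptimal arm, and put $z=r-\Delta_k/2$. When arm $k$ is pulled, either its index exceeds $z$ or all indices are at most $z$. Apply (8) to an optimal arm $j$, and then Lemma 1. For every $s_1\ge1$,

$$\begin{aligned}\mathbb E(T_k(n)-s_1)_+&\le n\sum_{s\ge s_1}\mathbb E\,\Pi_{k,s}(\rho>z)+\sum_{s\ge0}\mathbb E\,\frac{\Pi_{j,s}(\rho\le z)}{\Pi_{j,s}(\rho>z)}\\&\le C'\Delta_k^{-2a}\big(ne^{-s_1\Delta_k^a/C'}+1\big),\end{aligned}$$

where $C'$ does not depend on the instance. Taking $s_1=\lceil C'\Delta_k^{-a}\log n\rceil$ proves uniform efficiency. On a fixed instance it also gives

$$\mathbb ET_k(n)=O(\log n),\qquad s_1=O(b),\qquad\mathbb E(T_k(n)-s_1)_+=O(1).\tag{9}$$

**Step 2: the sharp bound.** Let $k$ be regular, and take $\tau$ from Lemma 3 with $x=b+(A+1)h$. We show that

$$\mathbb P(T_k(n)>\tau)=O(\log b/b).\tag{10}$$

Take $\delta$ from Lemma 2. Since $\delta\ge b^{-A}$, there is an integer $s_0=b^{O(1)}$ such that the bounds of Lemma 1, summed over $s\ge s_0$, total at most $1/b$. Put $t_0=Ks_0+m_0$.

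By (9), the suboptimal arms receive $O(\log b)$ pulls in expectation by time $t_0$. So, except with probability $O(\log b/b)$, they receive fewer than $m_0/2$ pulls in total. In that case $T_k(t_0)<\tau$, and some optimal arm has at least $s_0$ pulls at time $t_0$.

If also $T_k(n)>\tau$, then arm $k$ is pulled in some round $t\in(t_0,n]$ with $T_k(t-1)=\tau$. There are two cases.

*Case 1: its index exceeds $r-\delta$.* By Lemmas 2 and 3, with probability at least $1-2b^{-4}$ the rewards satisfy

$$\Pi_{k,\tau}(\rho\ge r-\delta)\le e^{Ah-x}\le\frac1{nb}.$$

Condition on the rewards and take a union bound over rounds. This case has probability $O(1/b)$.

*Case 2: its index is at most $r-\delta$.* Then all indices are at most $r-\delta$ while some optimal arm has at least $s_0$ pulls. By (8) and the choice of $s_0$, this has probability at most $K/b$.

This proves (10). Now

$$T_k(n)\le\tau+s_1\mathbb 1\{T_k(n)>\tau\}+(T_k(n)-s_1)_+.$$

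Lemma 3, (9) and (10) give $\mathbb ET_k(n)\le N_k(n)+O(h)$. Theorem 1 gives the reverse inequality. ∎

## G Proofs for the Second-Order Term

Whenever $\bar I_m\to I$,

$$N_k(n)=\frac bI+(1+o(1))\frac b{I^2}(I-\bar I_{m_0}).\tag{11}$$

So it suffices to compute the bias $I-\bar I_m$.

### Proof of Theorem 3

**Step 1: linearisation.** Let $\hat S(\theta)=\hat\nu_m([\theta,1])$ and $\mathrm{kl}_+(s,z)=\mathrm{kl}(\min(s,z),z)$. We have $\mathrm{PP}(\eta)\ge r$ exactly when $\eta([\theta,1])\ge r/\theta$ for some $\theta\in[r,1]$. Therefore

$$\mathcal K^\rho_{\inf}(\hat\nu_m,r)=\inf_{\theta\in[r,1]}\mathrm{kl}_+(\hat S(\theta),r/\theta),\qquad I=\kappa(\theta_*).$$

Put $v=S(\theta)-S(\theta_*)$ and $c'=c/f(\theta_*)^d$. Fix $\varepsilon\in(0,1/2)$. Choose a closed interval $J\subset(r,1)$ around $\theta_*$ on which

$$(1-\varepsilon)c'|v|^d\le\kappa(\theta)-I\le(1+\varepsilon)c'|v|^d.$$

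The function $\mathrm{kl}_+$ is lower semicontinuous and $\theta_*$ is the unique minimiser. By compactness, the infimum can be restricted to $J$ whenever $\|\hat S-S\|_\infty$ is small enough. By DKW, this fails with exponentially small probability. That event is negligible because $\mathcal K^\rho_{\inf}$ is bounded.

On $J$, Taylor's theorem gives

$$\mathrm{kl}_+(\hat S(\theta),r/\theta)=\kappa(\theta)-\lambda(\theta)(\hat S-S)(\theta)+O(\|\hat S-S\|_\infty^2).$$

Here $\lambda(\theta)=\mathrm{logit}(r/\theta)-\mathrm{logit}\,S(\theta)$ is positive and $C^1$, and $\lambda(\theta_*)=\lambda$. The last term has expectation $O(1/m)$.

Komlós, Major and Tusnády (1975) couple the sample with a Brownian bridge $B^\circ$ so that $\mathbb E\|\hat S-S-m^{-1/2}B^\circ(S)\|_\infty=O(\log m/m)$. Hence

$$I-\bar I_m=\mathbb E\max_{\theta\in J}\Big[\frac{\lambda(\theta)B^\circ(S(\theta))}{\sqrt m}-(\kappa(\theta)-I)\Big]+O\Big(\frac{\log m}m\Big).$$

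**Step 2: scaling.** Subtracting the centred variable $m^{-1/2}\lambda B^\circ(S(\theta_*))$ does not change the expectation. Write $B^\circ(s)=\tilde B(s)-s\tilde B(1)$ for a Brownian motion $\tilde B$. Then

$$\lambda(\theta)B^\circ(S(\theta))-\lambda B^\circ(S(\theta_*))=\lambda B(v)+O(|v|\,\Xi).$$

Here $B(v)=\tilde B(S(\theta_*)+v)-\tilde B(S(\theta_*))$ is a two-sided Brownian motion, and $\Xi=\max_{[0,1]}|\tilde B|$.

By Young's inequality, the resulting error $O(m^{-1/2}|v|\Xi)$ is at most

$$\varepsilon c'|v|^d+C_\varepsilon\big(m^{-1/2}\Xi\big)^{d/(d-1)}.$$

Both $m^{-d/(2d-2)}$ and $\log m/m$ are $o(m^{-d/(2d-1)})$. Up to errors of that size, $I-\bar I_m$ therefore lies between the two values

$$\mathbb E\max_v\big[\lambda m^{-1/2}B(v)-(1\pm2\varepsilon)c'|v|^d\big],$$

where $v$ ranges over a fixed neighbourhood of $0$. By Brownian scaling and monotone convergence, these equal

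$$(\chi_d+o(1))\Big(\frac{\lambda^{2d}}{(1\pm2\varepsilon)c'm^d}\Big)^{\frac1{2d-1}}.$$

Letting $\varepsilon\to0$ gives $I-\bar I_m\sim Vm^{-d/(2d-1)}$. The expansion follows from (11).

**Step 3: instances.** For the uniform density, $\mathrm{PP}(\nu_k)=1/4$ and

$$\frac r\theta-S(\theta)=\frac{(\theta-\frac12)^2+r-\frac14}\theta.$$

Near $(\theta,r)=(\frac12,\frac14)$, the function $\kappa$ is the square of this expression times a smooth positive factor. Its signed square root is thus smooth, and at $r=\frac14$ it has a nondegenerate minimum at $\theta=\frac12$.

By the implicit function theorem, for $r$ slightly above $\frac14$ this root has a unique nearby minimiser, which is nondegenerate and has positive value. Pinsker's inequality excludes minimisers away from $\frac12$. So $\theta_*$ is unique and $\kappa''(\theta_*)>0$.

Small changes of $r$, and of $f$ in $C^1$, change $\kappa$ little in $C^2$ near $\theta_*$. The compactness argument of Step 1 keeps the minimiser there. This proves openness.

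For any $d>1$, start from this instance. Let $\psi$ be a smooth $[0,1]$-valued cutoff at scale $\epsilon$ that equals one near $\theta_*$. Put

$$\tilde\kappa=I+\psi\,|\theta-\theta_*|^d+(1-\psi)(\kappa-I).$$

Then $\tilde\kappa-\kappa\to0$ in $C^1$ as $\epsilon\to0$. Solve $\mathrm{kl}(\tilde S(\theta),r/\theta)=\tilde\kappa(\theta)$ with $\tilde S(\theta)<r/\theta$ on the support of $\psi$, and set $\tilde S=S$ elsewhere. By the implicit function theorem, $\tilde S$ is $C^1$-close to $S$. For small $\epsilon$, it is the survival function of a suboptimal arm with a continuous positive density. This arm satisfies the hypotheses with exponent $d$. ∎

### Proof of Proposition 2

For an arm $p$ with finite support, the bound $\mathrm{KL}\le\chi^2$ gives $\mathbb E\,\mathrm{KL}(\hat\nu_m,p)=O(1/m)$.

(a) The set $\{\rho\ge r\}$ is convex and $\mathrm{KL}$ is jointly convex. So $\mathcal K^\rho_{\inf}(\cdot,r)$ is convex, and Jensen's inequality gives $\bar I_m\ge I$. For a closest alternative $q_*$, we also have $\bar I_m\le\mathbb E\,\mathrm{KL}(\hat\nu_m,q_*)=I+O(1/m)$. Apply (11).

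(b) In setting N, move any mass that an alternative places outside the support of $p$ to the point $1$. This does not lower $\rho$ or raise the divergence. So in both settings we may work on a finite alphabet, where

$$\mathcal K^\rho_{\inf}(\hat\nu_m,r)=\mathrm{KL}(\hat\nu_m,p)+\varphi(\hat\nu_m),\qquad\varphi(x)=\min_{\rho(q)\ge r}\sum_ix_i\log\frac{p_i}{q_i}.$$

The function $\varphi$ is bounded. For $x$ near $p$, the cross-entropy argument of Section C restricts the minimum to a compact set on which each $\log q_i$ in the sum is continuous. Hence $\varphi$ is Lipschitz near $p$, and Danskin's theorem gives

$$\varphi(p+v)=I+\min_{q\in\mathcal M}\sum_iv_i\log\frac{p_i}{q_i}+o(\|v\|).$$

The variables $\sqrt m(\varphi(\hat\nu_m)-I)$ are bounded in $L^2$. The central limit theorem therefore gives $\sqrt m(I-\bar I_m)\to W$. Apply (11).

If $|\mathcal M|=1$, then $W=0$. Suppose instead that $q\ne q'$ belong to $\mathcal M$. Then $\log(q/q')$ is not identically zero and has mean zero under $p$, so its variance $\sigma^2$ is positive. Restricting the maximum to these two points gives $W\ge\sigma/\sqrt{2\pi}>0$, with equality when $|\mathcal M|=2$. ∎
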